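# A Telescoping Sum Identifies Replicator Dynamics with Gradient Ascent in Multi-Memory Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-memory game, agents condition their actions on the last few rounds, so their long-run payoffs depend nonlinearly on their strategies. The main theorem of Fujimoto, Ariu, and Abe (2023) states that replicator dynamics and gradient ascent nevertheless coincide in such games. This is a form of the average-reward policy gradient theorem. The shortest earlier proof we know combines a Poisson equation, a performance difference lemma, and a separate continuity lemma. This study replaces these three steps with one telescoping sum, which also gives the finite-difference gradient in closed form. We then reduce the same authors' uniqueness theorem for zero-sum games to a sum of squares. Finally, we determine when uniqueness holds for arbitrary numbers of actions and memories.

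## 1 Introduction

An agent in a repeated game can learn by reinforcing actions that paid well, which leads to replicator dynamics [Börgers and Sarin, 1997]. It can also follow the gradient of its expected payoff [Zinkevich, 2003]. Without memory, the payoff is linear in the agent's strategy, and a direct calculation relates the two rules [Bloembergen et al., 2015].

With memory, the payoff is an average over the stationary distribution of a Markov chain, and this distribution moves with the strategy. Fujimoto et al. [2023] formulated multi-memory replicator dynamics (MMRD) and multi-memory gradient ascent (MMGA) in this setting. Their main theorem (Theorem 3 there) identifies the two dynamics for all payoffs, action numbers, and memory lengths. They also proved that the Nash equilibrium is unique in a class of one-memory two-action zero-sum games (Theorem 4 there), and asked about general sizes. Both of their proofs expand the stationary distribution to first order.

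The gradient of a stationary payoff has a long history outside game theory. It appears in the perturbation theory of Markov chains [Schweitzer, 1968; Cao and Chen, 1997] and in reinforcement learning as the policy gradient theorem [Sutton et al., 1999; Marbach and Tsitsiklis, 2001]. A particularly economical derivation goes through the performance difference formula [Cao, 2007; Wu, 2025]. The shortest complete version we know is in Arda and Eryilmaz [2026, Appendices B.2–B.3], and we take it as our benchmark.

This study proves the equivalence from one observation: the series that drives MMRD telescopes when it is written in terms of the perturbed stationary distribution used by MMGA. The proof (Theorem 3) needs only the ergodicity that makes the two dynamics well defined. We also prove uniqueness without any expansion (Theorem 4) and answer the question about general sizes (Theorem 5). Theorems 1–4 are numbered as in Fujimoto et al. [2023], but no result of that paper is used.

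## 2 Preliminary

### 2.1 Two-Player Multi-Memory Repeated Game

Players X and Y have action sets $\mathcal A$ and $\mathcal B$, each of size $m$. The action pair $(a,b)$ pays $U(a,b)$ to X and $V(a,b)$ to Y. We extend $U$ bilinearly to mixed actions.

Both players remember the last $n\ge1$ rounds. A state $s\in\mathcal S=(\mathcal A\times\mathcal B)^n$ lists these rounds, newest first. Playing $(a,b)$ leads from $s$ to $abs^-$, where $s^-$ is $s$ without its oldest round.

A strategy $\mathbf x$ of X assigns a mixed action $\mathbf x^s=(x^{a|s})_a$ to each state, and a strategy $\mathbf y$ of Y assigns $\mathbf y^s=(y^{b|s})_b$. Following Fujimoto et al. [2023], we take strategies to be interior, meaning that all these probabilities are positive. Only Theorem 5 drops this convention.

### 2.2 Formulation as Markov Games

Let $\boldsymbol e_s$ be the unit vector of state $s$. If X plays $a$ in state $s$, the next state has distribution

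$$\boldsymbol p^{a|s}:=\sum_b y^{b|s}\boldsymbol e_{abs^-}.$$

Hence column $s$ of the transition matrix $\boldsymbol M=\boldsymbol M(\mathbf x,\mathbf y)$ is

$$\boldsymbol M\boldsymbol e_s=\sum_a x^{a|s}\boldsymbol p^{a|s}.\tag{1}$$

The definitions below rest on a standard fact, proved in Appendix A.1.

**Lemma 1 (Ergodicity).** *The matrix $\boldsymbol M$ has a unique stationary distribution $\boldsymbol p^{\rm st}=\boldsymbol p^{\rm st}(\mathbf x,\mathbf y)$. Its entries are positive, and $\boldsymbol M^t\boldsymbol r\to\boldsymbol p^{\rm st}$ geometrically for every distribution $\boldsymbol r$.*

### 2.3 Nash Equilibrium

Let $\boldsymbol u$ and $\boldsymbol v$ list the payoffs of X and Y in the newest round of each state. The stationary payoffs are $u^{\rm st}(\mathbf x,\mathbf y):=\boldsymbol p^{\rm st}\cdot\boldsymbol u$ and $v^{\rm st}(\mathbf x,\mathbf y):=\boldsymbol p^{\rm st}\cdot\boldsymbol v$. A Nash equilibrium is a pair of strategies at which neither player can raise its stationary payoff by deviating alone.

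## 3 Algorithm

We recall the two algorithms of Fujimoto et al. [2023] for player X. All statements hold for Y after exchanging the players.

**Definition 1 (Expected future payoff).** *For a distribution $\boldsymbol r$ on $\mathcal S$, let*

$$\pi(\boldsymbol r):=\sum_{t=0}^\infty \boldsymbol M^t(\boldsymbol r-\boldsymbol p^{\rm st})\cdot\boldsymbol u,\qquad \bar\pi^s:=\sum_a x^{a|s}\pi(\boldsymbol p^{a|s}).\tag{2}$$

The series converges by Lemma 1. We suppress its dependence on $(\mathbf x,\mathbf y)$.

**Definition 2 (Normalization).** *For a positive array $\mathbf w$, let $\mathrm{Norm}(\mathbf w)^{a|s}:=w^{a|s}/\sum_{a'}w^{a'|s}$.*

Write $\mathbf e^{a|s}$ for the unit array of the pair $(a,s)$. For $\gamma>-x^{a|s}$, the strategy $\mathrm{Norm}(\mathbf x+\gamma\mathbf e^{a|s})$ differs from $\mathbf x$ only in state $s$, where it plays $a'$ with probability

$$x^{a'|s}+\frac{\gamma}{1+\gamma}\bigl(1_{a'=a}-x^{a'|s}\bigr).\tag{3}$$

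**Algorithm 1 (Discretized MMRD).** Given $\eta>0$, repeat:

1. In the current state $s$, draw $a$ from $\mathbf x^s$ and $b$ from $\mathbf y^s$.
2. Replace $\mathbf x$ by $\mathrm{Norm}\bigl(\mathbf x+\eta\,\pi(\boldsymbol e_{abs^-})\,\mathbf e^{a|s}\bigr)$, and move to $abs^-$.

**Algorithm 2 (Discretized MMGA).** Given $\eta,\gamma>0$, repeat:

1. For every $a$ and $s$, compute $\Delta^{a|s}:=\bigl[u^{\rm st}(\mathrm{Norm}(\mathbf x+\gamma\mathbf e^{a|s}),\mathbf y)-u^{\rm st}(\mathbf x,\mathbf y)\bigr]/\gamma$.
2. Multiply every $x^{a|s}$ by $1+\eta\Delta^{a|s}$, and apply $\mathrm{Norm}$.

## 4 Theoretical Analysis

### 4.1 Continuous-Time Equivalence of Algorithms

The first two theorems say where the dynamics come from. As in the original paper, an algorithm is continualized by taking the limit of its mean increment divided by $\eta$, with the state distributed as $\boldsymbol p^{\rm st}$.

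**Theorem 1 (Continualized MMRD).** *As $\eta\to0$, Algorithm 1 yields*

$$\dot x^{a|s}=x^{a|s}\,p^{\rm st}_s\bigl(\pi(\boldsymbol p^{a|s})-\bar\pi^s\bigr).\tag{4}$$

**Theorem 2 (Continualized MMGA).** *As $\eta,\gamma\to0$, Algorithm 2 yields*

$$\dot x^{a|s}=x^{a|s}\frac{\partial}{\partial x^{a|s}}u^{\rm st}(\mathrm{Norm}(\mathbf x),\mathbf y).\tag{5}$$

These routine computations are in Appendices A.2 and A.3. The proof of the main theorem uses neither.

**Theorem 3 (Equivalence of the dynamics).** *For all $m$, $n$, and payoffs, and at every interior $(\mathbf x,\mathbf y)$, the derivative in Eq. (5) exists, and Eqs. (4) and (5) coincide.*

*Proof.* Fix $a$ and $s$, and put

$$\boldsymbol d:=\boldsymbol p^{a|s}-\sum_{a'}x^{a'|s}\boldsymbol p^{a'|s},\qquad \boldsymbol z:=\sum_{t=0}^\infty\boldsymbol M^t\boldsymbol d.$$

The series converges because $\boldsymbol d$ is a difference of two distributions, and Eq. (2) says that $\boldsymbol z\cdot\boldsymbol u=\pi(\boldsymbol p^{a|s})-\bar\pi^s$.

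Let $\boldsymbol q$ be the stationary distribution when X switches to $\mathrm{Norm}(\mathbf x+\gamma\mathbf e^{a|s})$. By Eqs. (1) and (3), the switch adds $\frac{\gamma}{1+\gamma}\boldsymbol d$ to column $s$ of $\boldsymbol M$ and changes nothing else. Thus stationarity of $\boldsymbol q$ reads

$$\boldsymbol q-\boldsymbol M\boldsymbol q=\frac{\gamma q_s}{1+\gamma}\,\boldsymbol d.$$

Apply $\boldsymbol M^t$ and sum over $0\le t<T$. The left side telescopes to $\boldsymbol q-\boldsymbol M^T\boldsymbol q$, so letting $T\to\infty$ gives

$$\boldsymbol q-\boldsymbol p^{\rm st}=\frac{\gamma q_s}{1+\gamma}\,\boldsymbol z.\tag{6}$$

Now let $\gamma\to0$ from either side. Since $0\le q_s\le1$ and $\boldsymbol z$ is fixed, Eq. (6) gives first $\boldsymbol q\to\boldsymbol p^{\rm st}$ and then $(\boldsymbol q-\boldsymbol p^{\rm st})/\gamma\to p^{\rm st}_s\boldsymbol z$. Taking the inner product with $\boldsymbol u$ shows that the derivative in Eq. (5) is $p^{\rm st}_s(\pi(\boldsymbol p^{a|s})-\bar\pi^s)$. ∎

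No term was neglected, so the proof also describes the finite step that Algorithm 2 actually takes.

**Corollary 1 (Exact finite difference).** *For every $\gamma>0$, with $\boldsymbol z$ as above,*

$$\Delta^{a|s}=\frac{p^{\rm st}_s\bigl(\pi(\boldsymbol p^{a|s})-\bar\pi^s\bigr)}{1+\gamma(1-z_s)}.$$

*The denominator is positive, so $\Delta^{a|s}$ has the sign of the true derivative however large $\gamma$ is.*

*Proof.* Entry $s$ of Eq. (6) rearranges to $\frac{q_s}{1+\gamma}\bigl(1+\gamma(1-z_s)\bigr)=p^{\rm st}_s>0$. Substitute this into $\Delta^{a|s}=\frac{q_s}{1+\gamma}\,\boldsymbol z\cdot\boldsymbol u$. ∎

We now compare the proof of Theorem 3 with earlier ones. Ergodicity is common to all of them, and the table lists what each needs in addition.

| Proof | Intermediate steps | Regularity needed beforehand |
|---|---|---|
| Fujimoto et al. [2023] | First-order expansion; inversion of $\boldsymbol I-\boldsymbol M$ (singular, but invertible on vectors summing to zero); identification of the inverse with the series in $\pi$ | $\boldsymbol p^{\rm st}$ changes by $O(\gamma)$ |
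| Sutton et al. [1999] | Poisson equation; its derivative; a stationary average | Differentiability of $u^{\rm st}$ and $\pi$ |
| Marbach and Tsitsiklis [2001] | Derivative of the stationarity condition; Poisson equation | Differentiability of $\boldsymbol p^{\rm st}$ |
| Arda and Eryilmaz [2026] | Poisson equation; performance difference lemma | Continuity of $\boldsymbol p^{\rm st}$ |
| This study | One telescoping sum | None |

The benchmark proof also perturbs a single state. It arrives at a scalar identity, which amounts to the inner product of Eq. (6) with $\boldsymbol u$. That identity contains $q_s$ but does not control it, so continuity has to be proved elsewhere. Telescoping before the payoffs enter keeps the whole vector, and the vector identity supplies its own continuity. The benchmark is already short, so the saving is in auxiliary results more than in length.

Eq. (6) itself is not new. It is the one-column case of the perturbation identity of Schweitzer [1968], usually stated through a fundamental matrix or a generalized inverse; see Hunter [2016, Theorem 12] for changes at a single state. The series form of that inverse is also classical. Our contribution is the direct route from the definition of MMRD to Eq. (6), and from there to the theorem, on which no inverse has to be constructed.

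### 4.2 Nash Equilibrium in Zero-Sum Games

Uniqueness also follows from an exact use of stationarity. Since $\boldsymbol M\boldsymbol e_s\cdot\boldsymbol u=U(\mathbf x^s,\mathbf y^s)$, we have

$$u^{\rm st}(\mathbf x,\mathbf y)=\boldsymbol M\boldsymbol p^{\rm st}\cdot\boldsymbol u=\sum_s p^{\rm st}_s\,U(\mathbf x^s,\mathbf y^s).\tag{7}$$

The weights $p^{\rm st}_s$ are complicated functions of the strategies, but only their signs will matter.

**Assumption 1 (Two-action zero-sum game).** *Let $m=2$ and $V=-U$. Write $u_1,u_2,u_3,u_4$ for the values of $U$ at $a_1b_1,a_1b_2,a_2b_1,a_2b_2$. Either $\min(u_1,u_4)>\max(u_2,u_3)$ or $\max(u_1,u_4)<\min(u_2,u_3)$.*

Under this assumption, $c:=u_1-u_2-u_3+u_4$ is nonzero, and both $x^*:=(u_4-u_3)/c$ and $y^*:=(u_4-u_2)/c$ lie in $(0,1)$. The original uniqueness theorem is the case $n=1$ of the following.

**Theorem 4 (Uniqueness for two actions).** *Under Assumption 1 and for every $n$, the only Nash equilibrium is $x^{a_1|s}=x^*$ and $y^{b_1|s}=y^*$ for all $s$.*

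*Proof.* Put $\delta_s:=x^{a_1|s}-x^*$, $\epsilon_s:=y^{b_1|s}-y^*$, and $u^*:=u_4-cx^*y^*$. Multiplying out gives $U(\mathbf x^s,\mathbf y^s)=u^*+c\,\delta_s\epsilon_s$, so Eq. (7) becomes

$$u^{\rm st}=u^*+c\sum_s p^{\rm st}_s\,\delta_s\epsilon_s.\tag{8}$$

Either player can force $u^{\rm st}=u^*$, by choosing $\boldsymbol\delta=\boldsymbol0$ or $\boldsymbol\epsilon=\boldsymbol0$ respectively. Hence $\boldsymbol\delta=\boldsymbol\epsilon=\boldsymbol0$ is an equilibrium, and every equilibrium has $u^{\rm st}=u^*$.

If $\boldsymbol\delta\ne\boldsymbol0$, let Y reply with $\boldsymbol\epsilon=-\lambda c\boldsymbol\delta$, where $\lambda>0$ is small enough to keep the reply interior. For the resulting stationary distribution,

$$u^{\rm st}=u^*-\lambda c^2\sum_s p^{\rm st}_s\delta_s^2<u^*.$$

If $\boldsymbol\epsilon\ne\boldsymbol0$, the reply $\boldsymbol\delta=\lambda c\boldsymbol\epsilon$ likewise gives X more than $u^*$. Neither case can occur at an equilibrium. ∎

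Fujimoto et al. [2023, Appendix B.2] compute the terms of Eq. (8) through fourth order to approximate the dynamics, but they prove uniqueness by a separate perturbation argument. Studying zero-sum stochastic games through one matrix game per state is a classical idea [Hoffman and Karp, 1966; Vrieze, 1979]. Here Eq. (7) implements it directly, and it also settles the general case.

**Theorem 5 (Uniqueness for general actions and memories).** *Let $V=-U$, with $m$ and $n\ge1$ arbitrary. Allow boundary strategies, and define $u^{\rm st}$ by selecting any stationary distribution for each strategy pair. The Nash equilibrium is unique if and only if the one-shot game has exactly one equilibrium and that equilibrium is fully mixed. In this case, the players use the one-shot equilibrium in every state.*

*Proof Sketch.* Suppose that the one-shot equilibrium is unique and fully mixed. With a fully mixed reply, Y can profit in every state where X departs from it and lose in none. If such states exist, one of them has positive stationary probability, so Y gains by Eq. (7). Conversely, an unused action gives unvisited states, where play can be changed at no cost. Appendix A.4 gives the full proof. ∎

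Theorem 5 covers rock-paper-scissors with any memory length, and it shows that Theorem 4 remains true when boundary strategies are admitted. Both theorems need the players to observe the same state. With unequal memories, there can be a continuum of equilibria [Fujimoto et al., 2024].

## 5 Conclusion

The equivalence of MMRD and MMGA follows by telescoping the stationarity condition of a perturbed strategy. One identity provides the continuity of the stationary distribution along the perturbation, its derivative, and the exact finite difference. A second use of stationarity proves uniqueness in zero-sum games and characterizes it for all action numbers and memory lengths. The divergence from equilibrium reported by Fujimoto et al. [2023] rests on approximations and simulations. It is not stated there as a theorem, and it is not addressed here.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

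This is Doeblin's argument. Any state leads to any state in exactly $n$ rounds, so all entries of $\boldsymbol M^n$ exceed some $\kappa>0$. Subtracting $\kappa$ from every entry leaves a positive matrix with column sums $\rho:=1-\kappa|\mathcal S|<1$, and this matrix acts like $\boldsymbol M^n$ on differences of distributions. Thus $\boldsymbol M^n$ is an $\ell^1$-contraction of the simplex. It has a unique fixed point $\boldsymbol p^{\rm st}=\boldsymbol M^n\boldsymbol p^{\rm st}$, whose entries are positive.

Since $\boldsymbol M\boldsymbol p^{\rm st}$ is also fixed by $\boldsymbol M^n$, it equals $\boldsymbol p^{\rm st}$. Contraction then gives $\|\boldsymbol M^t\boldsymbol r-\boldsymbol p^{\rm st}\|_1\le2\rho^{\lfloor t/n\rfloor}$ for every distribution $\boldsymbol r$. ∎

### A.2 Proof of Theorem 1

The entry $x^{a|s}$ changes only when the current state is $s$. State $s$ and actions $(a',b)$ occur with probability $p^{\rm st}_sx^{a'|s}y^{b|s}$. By Eq. (3), the change is then

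$$\eta\,\pi(\boldsymbol e_{a'bs^-})\bigl(1_{a=a'}-x^{a|s}\bigr)+O(\eta^2).$$

Because $\pi$ is affine, $\sum_b y^{b|s}\pi(\boldsymbol e_{a'bs^-})=\pi(\boldsymbol p^{a'|s})$. The mean change divided by $\eta$ therefore tends to

$$p^{\rm st}_s\sum_{a'}x^{a'|s}\pi(\boldsymbol p^{a'|s})\bigl(1_{a=a'}-x^{a|s}\bigr)=x^{a|s}p^{\rm st}_s\bigl(\pi(\boldsymbol p^{a|s})-\bar\pi^s\bigr).$$

This is Eq. (4). ∎

### A.3 Proof of Theorem 2

Put $\bar\Delta^s:=\sum_a x^{a|s}\Delta^{a|s}$. The change of $x^{a|s}$ in one step, divided by $\eta$, is

$$x^{a|s}\,\frac{\Delta^{a|s}-\bar\Delta^s}{1+\eta\bar\Delta^s}.$$

By Theorem 3, as $\gamma\to0$ the quotient $\Delta^{a|s}$ tends to the derivative in Eq. (5), which equals $p^{\rm st}_s(\pi(\boldsymbol p^{a|s})-\bar\pi^s)$. Hence $\bar\Delta^s\to0$, and Eq. (5) follows. ∎

### A.4 Proof of Theorem 5

Eq. (7) holds for any stationary distribution, so it holds on the boundary too. By the minimax theorem, the one-shot game has an equilibrium $(\xi^*,\zeta^*)$. Its value $u^*$ satisfies

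$$U(\xi,\zeta^*)\le u^*\le U(\xi^*,\zeta)$$

for all mixed actions $\xi$ and $\zeta$. By Eq. (7), X secures $u^{\rm st}\ge u^*$ by always playing $\xi^*$, and Y secures $u^{\rm st}\le u^*$ by always playing $\zeta^*$. Thus each one-shot equilibrium gives an equilibrium of the repeated game, and every equilibrium of the repeated game has $u^{\rm st}=u^*$.

*Sufficiency.* Suppose that $(\xi^*,\zeta^*)$ is unique and fully mixed. Full support of $\xi^*$ gives $U(\xi,\zeta^*)=u^*$ for all $\xi$. For each $\xi\ne\xi^*$, some action $b$ has $U(\xi,b)<u^*$, since otherwise $(\xi,\zeta^*)$ would be a second equilibrium.

Let $(\mathbf x,\mathbf y)$ be an equilibrium of the repeated game, and let $D:=\{s:\mathbf x^s\ne\xi^*\}$. Define a reply for Y as follows. Outside $D$, it plays $\zeta^*$. In $s\in D$, it plays the equal mixture of $\zeta^*$ and an action $b$ with $U(\mathbf x^s,b)<u^*$. Against this reply, X's one-round payoff is below $u^*$ on $D$ and equal to $u^*$ elsewhere. Since Y cannot gain, Eq. (7) forces the selected stationary distribution to vanish on $D$.

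Both players therefore mix fully at every state in the support of that distribution. By stationarity, the support contains every successor $abs^-$ of each of its states. As any state leads to any state in $n$ rounds, the support is all of $\mathcal S$, and $D$ is empty. Exchanging the players gives $\mathbf y^s=\zeta^*$ for all $s$.

*Necessity.* Distinct one-shot equilibria give distinct equilibria of the repeated game. It remains to treat an equilibrium that omits an action, say $\xi^*(a_0)=0$.

Let $D$ now be the set of states in which X's newest action is $a_0$. Let X play the equal mixture of $\xi^*$ and $a_0$ on $D$, and $\xi^*$ elsewhere. Against any strategy of Y, the stationary mass $w$ of $D$ satisfies $w=w/2$, so $w=0$. By Eq. (7), this strategy still secures $u^{\rm st}\ge u^*$. Paired with constant play of $\zeta^*$, it forms a second equilibrium. ∎
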